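# SHARP CONDITIONS ON THE RESOLVENT PARAMETERS OF EXPLICIT METHODS FOR MAXIMAL MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone, Lipschitz continuous variational inequality over the nonempty zero set of a maximal monotone operator $A$ in a Hilbert space. Thuy, Hoai and Hoa solve it with two resolvents per iteration, one of which must have a fixed parameter. We give a method of the same cost in which both parameters form arbitrary positive sequences, summable ones included. It converges strongly for a class of operators containing every maximal monotone operator in finite dimensions and every sum $B+N_C$ with $B$ maximal monotone, $C$ closed and convex, and $C\cap\operatorname{int}\mathcal D(B)\neq\emptyset$. With suitable weights, it converges for every $A$ if the parameters have an infinite sum. For subdifferentials, a second method needs only that their square roots have an infinite sum. In infinite dimensions, both divergence conditions are necessary for every deterministic method that accesses $A$ through its resolvents.

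## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A$ is a maximal monotone operator in $H$, with domain $\mathcal D(A)$, resolvents $J_r=(I+rA)^{-1}$ and nonempty zero set $\Gamma=A^{-1}(0)$. The mapping $F:H\to H$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, and $\mu\in(0,2\eta/L^2)$. We seek the unique point

$$p_*\in\Gamma\quad\text{such that}\quad\langle Fp_*,p_*-p\rangle\le0\quad\forall p\in\Gamma. \tag{1.1}$$

The proximal point method $x^{k+1}=J_{r_k}x^k$ [19] converges weakly to a zero if $\sum r_k^2=\infty$ [6], but need not converge strongly [11]. Kamimura and Takahashi [14] and Xu [23] obtained strong convergence by anchoring:

$$x^{k+1}=t_ku+(1-t_k)J_{r_k}x^k+e^k. \tag{1.2}$$

Tian and Song [22] showed that (1.2) converges to the projection $P_\Gamma u$ under the conditions

(C1) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$;

(C2) $\liminf r_k>0$;

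(C3) either $\sum\|e^k\|<\infty$ or $\|e^k\|/t_k\to0$.

Buong, Hoai and Nguyen [9] solved (1.1) with $\sum r_k<\infty$, at the price of evaluating $J_{r_1}J_{r_2}\cdots J_{r_k}$ at step $k$. Thuy, Hoai and Hoa [21] asked whether a simpler method can work under the condition

(C2$^+$) $\{r_k\}$ is an arbitrary sequence in $(0,\infty)$.

Their main result [21, Theorem 3.1] is that, for a fixed $c>0$, the iteration

$$z^{k+1}=J_{r_k}J_c(I-t_k\mu F)z^k+e^k \tag{1.3}$$

converges strongly to $p_*$ under (C1), (C2$^+$) and (C3).

Both [9] and [21] evaluate one fixed resolvent, $J_{r_1}$ or $J_c$, at every step. If $c$ in (1.3) is replaced by $c_k$ with $\sum(r_k+c_k)<\infty$, the limit can be wrong even on the real line (Section 4). This leaves two questions.

(1) *Can the fixed resolvent be removed, so that every resolvent parameter is subject only to* (C2$^+$)?

(2) *Where it cannot, what is the weakest condition on the parameters under which some method solves* (1.1)?

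Put $D_r=(I-J_r)/\min\{1,r\}$. For positive sequences $\{r_k\}$ and $\{c_k\}$, our first method is

$$\begin{cases}x^k=(I-t_k\mu F)z^k,\\ y^k=x^k-\beta_kD_{c_k}x^k, & \beta_k=\min\{\alpha_k,c_k\},\\ z^{k+1}=y^k-\gamma_kD_{r_k}y^k+e^k, & \gamma_k=\min\Big\{\alpha_k-\beta_k,\ r_k+\dfrac{t_k^{2/3}}{\|D_{r_k}y^k\|}\Big\}.\end{cases} \tag{1.4}$$

A fraction with zero denominator is read as $+\infty$, and we require

(C4) $0<\alpha_k\le t_k^{3/4}$, and $\varepsilon_k:=t_k/\alpha_k$ is nonincreasing and tends to $0$.

Such $\alpha_k$ exist for every $\{t_k\}$ satisfying (C1). Like (1.3), the method evaluates $F$ once and two resolvents per step. When $r_k+c_k\le\alpha_k$, it is a step of type (1.3) followed by an extrapolation:

$$z^{k+1}=J_{r_k}J_{c_k}x^k+(\gamma_k/r_k-1)\big(J_{r_k}J_{c_k}x^k-J_{c_k}x^k\big)+e^k.$$

Our second method is for subdifferentials and uses one resolvent. With $\theta_k=\min\{1,\sqrt{r_k}\}$, it reads

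$$\begin{cases}w^k=(I-t_k\mu F)z^k+e^k,\\ x^{k+1}=J_{r_k}\big((1-\theta_k)x^k+\theta_kw^k\big),\\ z^{k+1}=x^k+(x^{k+1}-x^k)/\theta_k.\end{cases} \tag{1.5}$$

Under (C1), (C3) and (C4), we prove that (1.4) converges strongly for all $\{r_k\}$ and $\{c_k\}$ if $A$ satisfies condition (Q) of Section 2. This condition always holds in finite dimensions. For general $A$ and a suitable choice of $\alpha_k$, it suffices that $t_k/(r_k+c_k)\to0$, which covers the hypotheses of [21, Theorem 3.1]. Under (C1) and (C3), method (1.5) converges for subdifferentials if $t_k^2/r_k\to0$.

We also prove matching impossibility results. Suppose that $\dim H=\infty$ and that the $j$th resolvent evaluation must use a prescribed parameter $\rho_j$. A strongly convergent deterministic method then exists

- for all maximal monotone operators if and only if $\sum\rho_j=\infty$;
- for all subdifferentials if and only if $\sum\sqrt{\rho_j}=\infty$;
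- for all operators satisfying (Q), whatever the sequence $\{\rho_j\}$.

Several ingredients are classical. Sufficiency of $\sum\rho_j=\infty$ belongs to the theory of iterative Tikhonov regularization (see [16], and [5, 10] for continuous time), and we do not claim this principle as new. Our contribution is the summable regime and the necessity statements.

The extrapolation in (1.4) imitates the regularized forward steps of Bruck [8] and of Bakushinskii and Polyak [3], which use values of the operator under boundedness or growth assumptions. Its truncation comes from normalized subgradient methods [1].

The estimates for (1.5) follow Güler's accelerated proximal method [12], for which $\sum\sqrt{r_k}=\infty$ gives convergence of function values. Inertia is combined with Tikhonov regularization in [2, 15] to select the minimizer of least norm.

The necessity proof uses the resisting oracle of Nemirovsky and Yudin [17] and a matrix patterned on the Livšic triangular model [7]. Lower bounds for a finite number of proximal steps are given in [13, 18]. Here we construct two operators that a method cannot distinguish in its entire infinite run.

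Section 2 collects auxiliary results. Section 3 contains the convergence theorems and their converse. Section 4 compares the methods on an example.

## 2. Preliminaries

We write $A_r=(I-J_r)/r$, so that $D_r=A_r$ for $r\le1$. The normal cone operator of a closed convex set $C$ is denoted by $N_C$. We use the following standard facts [4, Chapters 21 and 23].

- $J_r$ is nonexpansive, its fixed point set is $\Gamma$, and $A_rx\in AJ_rx$.
- $\|A_ry\|\le\|b\|$ whenever $b\in Ay$.
- $J_ru\to P_\Gamma u$ strongly as $r\to\infty$, for each $u\in H$.
- A maximal monotone operator is locally bounded at interior points of its domain.

**Lemma 2.1.** ([24]) *Let $\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}\in(0,1]$. For $t\in(0,1)$, the mapping $I-t\mu F$ is Lipschitz continuous with constant $1-t\tau$.*

Let $x=(I-t\mu F)z$ and $q\in H$. The lemma and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ give

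$$\|x-q\|\le(1-t\tau)\|z-q\|+t\mu\|Fq\|, \tag{2.1}$$

$$\|x-q\|^2\le(1-t\tau)\|z-q\|^2-2t\mu\langle Fq,x-q\rangle. \tag{2.2}$$

**Lemma 2.2.** ([23]) *Assume (C1), and let $\sigma\in(0,1]$ and $\omega\ge0$. If $a_k,d_k\ge0$, $\sum d_k<\infty$ and*

$$a_{k+1}\le(1-\sigma t_k)a_k+\omega t_k+o(t_k)+d_k$$

*for large $k$, then $\limsup a_k\le\omega/\sigma$.*

The usual statement has $\omega=0$. The general one follows by applying it to $\max\{a_k-\omega/\sigma,0\}$. Under (C3), a term $O(\|e^k\|)$ can be included in either $o(t_k)$ or $d_k$.

From now on, let $\ell(x)=\mu\langle Fp_*,x-p_*\rangle$.

**Lemma 2.3.** *For each bounded $S\subset H$ and each $\delta>0$, there are $N>0$, $a\in\mathcal D(A)$ and $b\in Aa$ such that*

$$N\langle b,x-a\rangle\ge-\ell(x)-\delta\quad\forall x\in S.$$

*Proof.* Let $u=p_*-\mu Fp_*$. By (1.1), $P_\Gamma u=p_*$. Take $a=J_Nu$ and $b=A_Nu$. As $N\to\infty$, we have $a\to p_*$ and $Nb=u-a\to-\mu Fp_*$. Hence $N\langle b,x-a\rangle\to-\ell(x)$ uniformly on $S$. $\square$

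**Lemma 2.4.** *Let $x\in H$, $r>0$, $m=\min\{1,r\}$, $d=D_rx$ and $\Delta=m\|d\|^2$. Then*

(i) *$\langle d,x-p\rangle\ge\Delta$ for $p\in\Gamma$;*

(ii) *$\langle d,x-a\rangle\ge\langle b,x-a\rangle-(\|b\|+\|x-a\|)\sqrt\Delta$ whenever $b\in Aa$.*

*Proof.* We have $x-J_rx=md$, and $\langle d,J_rx-p\rangle\ge0$ by monotonicity. This gives (i).

Put $h=\|x-J_rx\|\le\sqrt\Delta$. Then

$$\langle A_rx,x-a\rangle\ge\langle A_rx,J_rx-a\rangle\ge\langle b,J_rx-a\rangle\ge\langle b,x-a\rangle-h\|b\|.$$

Since $\|d-A_rx\|\le h$, (ii) follows. $\square$

The resolvent parameters will be unrestricted for operators with the following property.

(Q) For each bounded $S\subset\mathcal D(A)$ there are $a_0\in\mathcal D(A)$ and $\kappa,M>0$ such that

$$\langle A_ry,y-a_0\rangle\ge\kappa\|A_ry\|-M\quad\forall y\in S,\ r\in(0,1].$$

**Proposition 2.5.** *Condition (Q) holds in each of the following cases:*

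(i) *$A=B+N_C$, where $B$ is maximal monotone, $C$ is closed and convex, and $C\cap\operatorname{int}\mathcal D(B)\ne\emptyset$;*

(ii) *$\dim H<\infty$;*

(iii) *$\operatorname{dist}(0,Ay)$ is bounded on bounded subsets of $\mathcal D(A)$.*

In (i), the set $C$ may have empty interior, and $B$ may be unbounded on bounded sets.

*Proof.* For $y\in S$, put $w=J_ry$ and $v=A_ry$. The points $w$ form a bounded set, since $\|w-p_*\|\le\|y-p_*\|$. Moreover, $\langle v,y-a_0\rangle\ge\langle v,w-a_0\rangle$ for every $a_0$.

(i) Take $a_0\in C\cap\operatorname{int}\mathcal D(B)$. Choose $\kappa,M_0>0$ such that the closed ball with center $a_0$ and radius $\kappa$ lies in $\mathcal D(B)$, and all values of $B$ on it have norm at most $M_0$.

Write $v=g+n$ with $g\in Bw$ and $n\in N_Cw$. Since $y\in C$, we have $\langle n,v\rangle\le0$, so $\|v\|\le\|g\|$. Monotonicity of $B$ at $w$ and $a_0+\kappa g/\|g\|$ gives

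$$\langle g,w-a_0\rangle\ge\kappa\|g\|-M_0(\|w-a_0\|+\kappa),$$

which is also true for $g=0$. Adding $\langle n,w-a_0\rangle\ge0$ proves (Q).

(ii) The set $\mathcal D(A)$ lies between a convex set and its closure [20, Theorem 12.41]. It therefore has an interior point $a_0$ relative to its affine hull $a_0+V$. Note that $v=(y-w)/r\in V$, so we may assume $V\ne\{0\}$.

Let $g_1,\dots,g_n$ be an orthonormal basis of $V$, and choose $s>0$ with $a_0\pm sg_i\in\mathcal D(A)$ for all $i$. Monotonicity at $w$ and these $2n$ points gives, for some constant $M$,

$$\langle v,w-a_0\rangle\ge s\max_i|\langle v,g_i\rangle|-M\ge sn^{-1/2}\|v\|-M.$$

(iii) Here $\|v\|\le\operatorname{dist}(0,Ay)$ is bounded, so (Q) holds with $M$ large. $\square$

The last lemma is used for the impossibility result. Let $g_0,g_1,\dots$ be orthonormal, and let $s_1,s_2,\dots$ be nonzero real numbers with $\sum|s_j|<\infty$. Put $\phi_0=1$, $\phi_j=\sqrt{|s_j|}$ for $j\ge1$, and

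$$\phi=\sum_{j\ge0}\phi_jg_j,\qquad E_j=\operatorname{span}\{g_0,\dots,g_j\},\qquad W_j=E_j\cap\phi^\perp.$$

Define $K$ on the closed span of the $g_j$ by the matrix

$$K_{jj}=0,\qquad K_{ji}=-K_{ij}=\operatorname{sgn}(s_j)\,\phi_j\phi_i\quad(j>i),$$

and let $K=0$ on its orthogonal complement. The entries are square summable, so $K$ is bounded, and $K^*=-K$.

**Lemma 2.6.** *For $j\ge1$, the operator $K+s_jI$ maps $W_j$ bijectively onto $E_{j-1}$. This bijection depends only on $g_0,\dots,g_j$ and $s_1,\dots,s_j$.*

*Proof.* Let $w=\sum_{i\le j}w_ig_i\in W_j$. For $n>j$, we have $(Kw)_n=\operatorname{sgn}(s_n)\phi_n\langle\phi,w\rangle=0$, which also proves the last assertion. Next,

$$(Kw)_j=\operatorname{sgn}(s_j)\phi_j\sum_{i<j}\phi_iw_i=-s_jw_j.$$

Thus $(K+s_jI)w\in E_{j-1}$. The map is injective because $\langle(K+s_jI)w,w\rangle=s_j\|w\|^2$. Both spaces have dimension $j$. $\square$

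## 3. Main results

We begin with method (1.4).

**Theorem 3.1.** *Let $A$, $F$ and $\mu$ be as in Section 1, and let $\{r_k\}$, $\{c_k\}$ be positive sequences. Assume (C1), (C3), (C4) and one of the following:*

(i) *$A$ satisfies (Q);*

(ii) *$r_k+c_k\ge\alpha_k$ for all large $k$.*

*Then, for every $z^1\in H$, the sequence $\{z^k\}$ generated by (1.4) converges strongly to $p_*$.*

*For every $\{t_k\}$ satisfying (C1), there is $\{\alpha_k\}$ satisfying (C4). It can be chosen to satisfy (ii) as well whenever $t_k/(r_k+c_k)\to0$, in particular when $c_k\equiv c$.*

*Proof.* For the last two assertions, take $\alpha_k=t_k/\varepsilon_k$ with, respectively,

$$\varepsilon_k=\sup_{j\ge k}t_j^{1/4},\qquad\varepsilon_k=\sup_{j\ge k}\max\Big\{t_j^{1/4},\frac{t_j}{r_j+c_j}\Big\}.$$

We turn to convergence. Put $\bar z^k=z^{k+1}-e^k$. Iteration $k$ contains two *half-steps* $x\mapsto x-\lambda d$, where $d=D_rx$ and $(x,r,\lambda)$ is either $(x^k,c_k,\beta_k)$ or $(y^k,r_k,\gamma_k)$. For each of them, let $m$ and $\Delta$ be as in Lemma 2.4. By construction,

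$$0\le\lambda\le\alpha_k<1,\qquad(\lambda-m)\|d\|\le t_k^{2/3}.$$

It follows that

$$\lambda^2\|d\|^2\le\tfrac54\lambda\Delta+5t_k^{4/3}. \tag{3.1}$$

Indeed, this is clear if $\lambda\le\frac54m$. Otherwise $\lambda\le5(\lambda-m)$, and $\lambda^2\|d\|^2-\lambda\Delta=\lambda(\lambda-m)\|d\|^2\le5t_k^{4/3}$.

We first prove boundedness. By Lemma 2.4(i) and (3.1), a half-step increases the squared distance to $p_*$ by at most $5t_k^{4/3}$. By (2.1) and convexity of the square,

$$\|x^k-p_*\|^2\le(1-\tau t_k)\|z^k-p_*\|^2+t_k\mu^2\|Fp_*\|^2/\tau.$$

Set $u_k=(1+\|z^k-p_*\|^2)^{1/2}\ge1$ and $M_1=\tau+10+\mu^2\|Fp_*\|^2/\tau$. Then

$$1+\|\bar z^k-p_*\|^2\le(1-\tau t_k)u_k^2+M_1t_k\le\big((1-\tau t_k/2)u_k+M_1t_k\big)^2.$$

Hence $u_{k+1}\le(1-\tau t_k/2)u_k+M_1t_k+\|e^k\|$, and $\{u_k\}$ is bounded by Lemma 2.2. All the points $z^k,x^k,y^k,\bar z^k$ therefore lie in a ball $S$.

Next we construct a moving comparison point. Under (i), take $a_0,\kappa,M$ from (Q) for $S\cap\mathcal D(A)$, and take $b_0\in Aa_0$. Under (ii), put $a_0=p_*$ and $b_0=0$. Fix $\delta>0$ and take $N,a,b$ from Lemma 2.3. Choose $\nu>0$ with $\nu|\langle b_0,x-a_0\rangle|\le\delta$ on $S$, and define

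$$q_k=p_*+\varepsilon_k\big(N(a-p_*)+\nu(a_0-p_*)\big).$$

Then $q_k\to p_*$. Below, $k$ is so large that $(N+\nu)\varepsilon_k\le1/4$. Constants may depend on $\delta$, but not on $k$.

For either half-step,

$$x-q_k=\big(1-(N+\nu)\varepsilon_k\big)(x-p_*)+\varepsilon_kN(x-a)+\varepsilon_k\nu(x-a_0).$$

By Lemmas 2.3 and 2.4(ii), there is a constant $M_2$ such that

$$-N\langle d,x-a\rangle\le\ell(x)+\delta+M_2\sqrt\Delta,\qquad-\nu\langle d,x-a_0\rangle\le\delta+M_2\sqrt\Delta. \tag{3.2}$$

Expanding the square and using Lemma 2.4(i), (3.1) and the first inequality in (3.2), we get

$$\begin{aligned}\|x-\lambda d-q_k\|^2\le{}&\|x-q_k\|^2-\tfrac14\lambda\Delta+5t_k^{4/3}\\&+2\lambda\varepsilon_k\big(\ell(x)+\delta+M_2\sqrt\Delta-\nu\langle d,x-a_0\rangle\big).\end{aligned} \tag{3.3}$$

Since $\lambda\varepsilon_k\le t_k$, we also have

$$4M_2\lambda\varepsilon_k\sqrt\Delta\le\tfrac18\lambda\Delta+32M_2^2\varepsilon_kt_k. \tag{3.4}$$

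The second inequality in (3.2) now gives

$$\|x-\lambda d-q_k\|^2\le\|x-q_k\|^2-\tfrac18\lambda\Delta+2\lambda\varepsilon_k(\ell(x)+2\delta)+o(t_k). \tag{3.5}$$

We claim that, for all large $k$,

$$\|\bar z^k-q_k\|^2\le\|x^k-q_k\|^2+2t_k\ell(x^k)+4\delta t_k+o(t_k). \tag{3.6}$$

*Case 1: $\beta_k+\gamma_k=\alpha_k$.* In the first half-step $\lambda\le m$, so $\lambda\Delta\ge\|y^k-x^k\|^2$. Moreover,

$$2\gamma_k\varepsilon_k\big(\ell(y^k)-\ell(x^k)\big)\le2t_k\mu\|Fp_*\|\|y^k-x^k\|\le\tfrac18\|y^k-x^k\|^2+O(t_k^2).$$

Adding (3.5) for the two half-steps and using $\alpha_k\varepsilon_k=t_k$ yields (3.6).

*Case 2: $\beta_k+\gamma_k<\alpha_k$.* Then $\beta_k=c_k$, the vector $d=D_{r_k}y^k$ is nonzero, and $\gamma_k=r_k+t_k^{2/3}/\|d\|$. In particular, $r_k+c_k<\alpha_k<1$. For large $k$ this is excluded under (ii), so we may assume (i).

Now $y^k=J_{c_k}x^k\in S\cap\mathcal D(A)$ and $d=A_{r_k}y^k$. Thus (Q) gives $\langle d,y^k-a_0\rangle\ge\kappa\|d\|-M$. Apply (3.5) to the first half-step, and (3.3), (3.4) to the second. Since $\varepsilon_k\ge t_k^{1/4}$ and $\gamma_k\|d\|\ge t_k^{2/3}$, we obtain

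$$\begin{aligned}\|\bar z^k-q_k\|^2&\le\|x^k-q_k\|^2+O(t_k)-2\nu\kappa\varepsilon_k\gamma_k\|d\|\\&\le\|x^k-q_k\|^2+O(t_k)-2\nu\kappa t_k^{11/12}.\end{aligned}$$

As $t_k=o(t_k^{11/12})$ and $\ell(x^k)$ is bounded, (3.6) holds for large $k$. This proves the claim.

Finally, (2.2) with $q=q_k\to p_*$ gives

$$\|x^k-q_k\|^2\le(1-\tau t_k)\|z^k-q_k\|^2-2t_k\ell(x^k)+o(t_k).$$

When this is inserted into (3.6), the terms containing $\ell(x^k)$ cancel. By boundedness, $V_k=\|z^k-q_k\|^2$ satisfies

$$V_{k+1}\le(1-\tau t_k)V_k+4\delta t_k+o(t_k)+O\big(\|e^k\|+\varepsilon_k-\varepsilon_{k+1}\big).$$

The differences $\varepsilon_k-\varepsilon_{k+1}$ are nonnegative and summable. By Lemma 2.2,

$$\limsup\|z^k-p_*\|^2=\limsup V_k\le4\delta/\tau.$$

Since $\delta>0$ is arbitrary, $z^k\to p_*$. $\square$

For subdifferentials, some summable sequences are admissible even without (Q).

**Theorem 3.2.** *Let $F$ and $\mu$ be as in Section 1, and let $A=\partial f$, where $f$ is proper, convex and lower semicontinuous and has a minimizer. Assume (C1), (C3), $r_k>0$ and $t_k^2/r_k\to0$. Then, for all $x^1,z^1\in H$, the sequences $\{x^k\}$ and $\{z^k\}$ generated by (1.5) converge strongly to $p_*$, and $f(x^k)\to\min f$.*

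*Proof.* We may assume $\min f=0$. Put $f_k=f(x^k)$, which is finite for $k\ge2$, and $\pi_k=\theta_k^2/r_k\in(0,1]$. The hypotheses give $t_k/\theta_k\to0$. By (1.5),

$$x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1},\qquad\frac{\theta_k}{r_k}(w^k-z^{k+1})\in\partial f(x^{k+1}). \tag{3.7}$$

The subgradient inequalities at $x^{k+1}$, tested at $x^k$ and $p_*$, give

$$f_{k+1}-(1-\theta_k)f_k\le\pi_k\langle w^k-z^{k+1},z^{k+1}-p_*\rangle, \tag{3.8}$$

$$f_{k+1}-f_k\le\pi_k\langle w^k-z^{k+1},z^{k+1}-x^k\rangle. \tag{3.9}$$

If $r_k\le1$, then $\pi_k=1$. If $r_k>1$, then $\theta_k=1$ and the left side of (3.8) is nonnegative, so $\pi_k$ may be replaced there by $1$. In both cases, the identity $2\langle u,v\rangle=\|u+v\|^2-\|u\|^2-\|v\|^2$ yields

$$f_{k+1}+\tfrac12\|z^{k+1}-p_*\|^2\le(1-\theta_k)f_k+\tfrac12\|w^k-p_*\|^2. \tag{3.10}$$

Put $h_k=\|z^k-x^k\|$, so that $h_{k+1}=(1-\theta_k)\|z^{k+1}-x^k\|$. We claim that

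$$f_{k+1}+\tfrac12h_{k+1}^2\le f_k+\big(\tfrac12-\tfrac14\theta_k\big)\|w^k-x^k\|^2. \tag{3.11}$$

For $r_k\le1$, the same identity and (3.9) give

$$f_{k+1}-f_k+\tfrac12h_{k+1}^2\le\tfrac12\|w^k-x^k\|^2-\tfrac12\theta_k\big(\|w^k-z^{k+1}\|^2+\|z^{k+1}-x^k\|^2\big),$$

and the sum in parentheses is at least $\frac12\|w^k-x^k\|^2$. For $r_k>1$, we have $h_{k+1}=0$, and (3.11) follows from (3.9) and $\langle u,v\rangle\le\frac14\|u+v\|^2$.

For large $k$ we have $1-\theta_k\le(1-\tau t_k)^2$. Put $u_k=(2f_k+\|z^k-p_*\|^2)^{1/2}$. By (3.10), (2.1) and the triangle inequality in $\mathbb R^2$,

$$u_{k+1}\le(1-\tau t_k)u_k+t_k\mu\|Fp_*\|+\|e^k\|.$$

Thus $\{z^k\}$ is bounded by Lemma 2.2. So are $\{w^k\}$ and, by (3.7), $\{x^k\}$.

Fix $\delta>0$ and apply Lemma 2.3 to a ball containing $\{x^k\}$. Since $f_k\ge f(a)+\langle b,x^k-a\rangle$ and $f(a)\ge0$, we get $-\ell(x^k)\le Nf_k+\delta$. Also, $\|(I-t_k\mu F)z^k-x^k\|\le h_k+O(t_k)$. Together with (2.2), and with $R_k=t_kh_k+t_k^2+\|e^k\|$, these estimates give

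$$\tfrac12\|w^k-p_*\|^2\le\tfrac12(1-\tau t_k)\|z^k-p_*\|^2+t_k(Nf_k+\delta)+O(R_k),$$

$$\|w^k-x^k\|^2\le h_k^2+O(R_k).$$

Define $\Lambda_k=2f_k+\frac12\|z^k-p_*\|^2+\frac12h_k^2$. Adding (3.10) and (3.11), we obtain, for some constant $M_3$,

$$\Lambda_{k+1}\le\Lambda_k-(\theta_k-Nt_k)f_k-\tfrac14\theta_kh_k^2-\tfrac12\tau t_k\|z^k-p_*\|^2+\delta t_k+M_3R_k.$$

Here $M_3t_kh_k\le\frac18\theta_kh_k^2+2M_3^2t_k^2/\theta_k$, and $t_k^2/\theta_k=o(t_k)$. For large $k$ we have $\theta_k-Nt_k\ge2\tau t_k$ and $\theta_k\ge4\tau t_k$. Therefore

$$\Lambda_{k+1}\le(1-\tau t_k)\Lambda_k+\delta t_k+o(t_k)+M_3\|e^k\|.$$

By Lemma 2.2, $\limsup\Lambda_k\le\delta/\tau$ for every $\delta>0$. Hence $\Lambda_k\to0$, which gives all the assertions. $\square$

We now turn to the converse. By a *resolvent method* we mean any deterministic rule of the following kind. For $j=1,2,\dots$, it chooses $u^j\in H$ and $\rho_j>0$ as functions of $F$ and the previous answers, and receives the answer $(I+\rho_jA)^{-1}u^j$. Its approximations to $p_*$ are arbitrary functions of $F$ and the answers. No restriction is placed on its memory, its continuity or the location of the points $u^j$.

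**Theorem 3.3.** *Let $\dim H=\infty$, fix $F$, and consider a resolvent method that always uses $\rho_j\le\bar\rho_j$, where $\sum\bar\rho_j<\infty$. Then there are maximal monotone operators $A^{(0)}$ and $A^{(1)}$ with the following properties:*

(i) *each has exactly one zero, and the two zeros are different;*

(ii) *the method receives the same infinite sequence of answers from both.*

*Hence, for at least one of them, its approximations do not converge to a zero, even weakly. If $\sum\sqrt{\bar\rho_j}<\infty$, both operators can be taken to be subdifferentials of proper, convex, lower semicontinuous functions.*

*Proof.* We choose the data of Lemma 2.6 while the method runs, starting from any unit vector $g_0$.

When the method submits $(u^j,\rho_j)$, put $s_j=\rho_j$ and choose a unit vector $g_j$ orthogonal to $g_0,\dots,g_{j-1}$ and to $u^1,\dots,u^j$. Let $\hat u^j$ be the projection of $u^j$ onto $E_{j-1}$. By Lemma 2.6, the data chosen so far determine $w^j\in W_j$ with

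$$(T+\rho_jI)w^j=\hat u^j+\rho_jg_0, \tag{3.12}$$

where $T=K$. We return the answer

$$y^j=\hat u^j+\rho_jg_0-\rho_jw^j=Tw^j. \tag{3.13}$$

This defines an infinite run with $\sum|s_j|<\infty$, and hence defines $K$ and $\phi$. For $i=0,1$, set

$$T_iv=Tv+i\langle\phi,v\rangle\phi,\qquad v\in A^{(i)}y\iff y=T_i(v+g_0).$$

Each $A^{(i)}$ is the inverse of a continuous monotone affine map on $H$, so it is maximal monotone. Its only zero is $T_ig_0$, and $T_1g_0-T_0g_0=\phi\ne0$. This proves (i).

By construction, $u^j-\hat u^j$ is orthogonal to every $g_n$, so both $T_i$ annihilate it. Also, $w^j\perp\phi$. For $v^j=(u^j-y^j)/\rho_j$, we therefore have

$$T_i(v^j+g_0)=T_i\big(w^j+(u^j-\hat u^j)/\rho_j\big)=Tw^j=y^j.$$

Thus $y^j=(I+\rho_jA^{(i)})^{-1}u^j$ for both $i$ and all $j$. By induction on $j$, the run we constructed is the run of the method on either operator. This proves (ii).

Suppose now that $\sum\sqrt{\bar\rho_j}<\infty$. At step $j$, put instead $s_{2j-1}=\sqrt{\rho_j}$ and $s_{2j}=-\sqrt{\rho_j}$. Choose orthonormal vectors $g_{2j-1},g_{2j}$ orthogonal to the previous $g_n$ and to $u^1,\dots,u^j$. Let $\hat u^j$ be the projection of $u^j$ onto $E_{2j-2}$, and take $T=-K^2=K^*K$. Then

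$$T+\rho_jI=-(K+s_{2j-1}I)(K+s_{2j}I).$$

Two applications of Lemma 2.6 give $w^j\in W_{2j}$ satisfying (3.12), again determined by the data chosen so far. We answer by (3.13), and (i) and (ii) follow as before.

This time $T_i$ is self-adjoint and positive semidefinite. Hence $A^{(i)}=\partial\psi_i^*$, where $\psi_i^*$ is the Fenchel conjugate of $\psi_i(v)=\frac12\langle T_i(v+g_0),v+g_0\rangle$. $\square$

Call a positive sequence $\{\rho_j\}$ *admissible* for a class of operators if some resolvent method with exactly these parameters converges strongly to $p_*$ for every operator in the class that has a zero.

**Corollary 3.4.** *Let $F$ be as in Section 1.*

(i) *Every positive sequence is admissible for the operators satisfying (Q). In particular, it is admissible for all maximal monotone operators if $\dim H<\infty$.*

(ii) *If $\dim H=\infty$, then $\{\rho_j\}$ is admissible for all maximal monotone operators if and only if $\sum\rho_j=\infty$.*

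(iii) *If $\dim H=\infty$, then $\{\rho_j\}$ is admissible for all subdifferentials of proper, convex, lower semicontinuous functions if and only if $\sum\sqrt{\rho_j}=\infty$.*

*Proof.* Necessity in (ii) and (iii) is Theorem 3.3. For (i), use Theorem 3.1(i) with $c_k=\rho_{2k-1}$ and $r_k=\rho_{2k}$, together with Proposition 2.5.

If $m_k\in(0,1]$ and $\sum m_k=\infty$, then

$$t_k=\frac{m_k}{1+m_1+\dots+m_k}$$

satisfies $t_k/m_k\to0$ and, by the Abel–Dini theorem, (C1). Sufficiency in (ii) follows from Theorem 3.1(ii) with the same $c_k,r_k$ and $m_k=\min\{1,r_k+c_k\}$. Sufficiency in (iii) follows from Theorem 3.2 with $r_k=\rho_k$ and $m_k=\theta_k$. $\square$

**Remark 3.5.** (1) For $F=I-u$ and $\mu=1$, we have $(I-t_k\mu F)z=t_ku+(1-t_k)z$ and $p_*=P_\Gamma u$. Methods (1.4) and (1.5) then become variants of (1.2).

(2) Consider deterministic methods that evaluate $J_{r_k}$ twice at step $k$ and use no other resolvent. For these, the question of [21] about (C2$^+$) is settled: a method convergent for every $A$ exists for every positive sequence $\{r_k\}$ exactly when $\dim H<\infty$.

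(3) The vectors $e^k$ perturb the iterates, while the resolvents in (1.4) and (1.5) are exact. Extrapolation magnifies an error made in a resolvent, so (C3) should not be read as a tolerance for computing $J_{r_k}$.

## 4. An illustrative example

Take $H=\mathbb R$, $Ax=x$, $Fx=x-1$ and $\mu=1$, so that $p_*=0$. Let $z^1=1$, $e^k=0$, $t_k=1/(k+1)$ and $\alpha_k=t_k^{3/4}$. Let $r_k=c_k\le t_k$ be any summable positive sequence, such as $2^{-k}$ or $(k+1)^{-3/2}$.

Method (1.3), with $c_k$ in place of $c$, becomes

$$z^{k+1}=\frac{(1-t_k)z^k+t_k}{(1+r_k)^2}.$$

Hence $0\le1-z^{k+1}\le(1-t_k)(1-z^k)+2r_k$. By Lemma 2.2, $z^k\to1$, which is not a zero of $A$.

In method (1.4), induction gives $z^k\in[0,1]$, $\beta_k=r_k$, $\gamma_k=\alpha_k-r_k$ and

$$z^{k+1}=\frac{1+2r_k-\alpha_k}{(1+r_k)^2}\big((1-t_k)z^k+t_k\big)\le\big(1-\tfrac49\alpha_k\big)z^k+t_k.$$

Since $\sum\alpha_k=\infty$ and $t_k/\alpha_k\to0$, we get $z^k\to0=p_*$, with a bound independent of $\{r_k\}$.

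Finally, $A$ is the derivative of $x^2/2$. For $r_k=(k+1)^{-3/2}$ we have $t_k^2/r_k\to0$, so (1.5) also converges to $p_*$.

## 5. Conclusion

For operators satisfying (Q), the fixed resolvent in the method of Thuy, Hoai and Hoa can be removed at no extra cost per step and with no restriction on the resolvent parameters. For general maximal monotone operators in infinite dimensions, a strongly convergent deterministic resolvent method exists exactly when the parameters have an infinite sum. For subdifferentials, the exact condition is that their square roots have an infinite sum. The explicit methods (1.4) and (1.5) attain these thresholds.

## References

[1] Ya.I. Alber, A.N. Iusem and M.V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program., **81** (1998), 23–35.

[2] H. Attouch and M.-O. Czarnecki, *Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria*, J. Differential Equations, **179** (2002), 278–310.

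[3] A.B. Bakushinskii and B.T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl., **15** (1974), 1705–1710.

[4] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[5] R.I. Boţ and D.-K. Nguyen, *Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals*, arXiv:2406.00852.

[6] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., **29** (1978), 329–345.

[7] M.S. Brodskii, *Triangular and Jordan Representations of Linear Operators*, Amer. Math. Soc. (1971).

[8] R.E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[9] N. Buong, P.T.T. Hoai and N.D. Nguyen, *Iterative methods for a class of variational inequalities in Hilbert spaces*, J. Fixed Point Theory Appl., **19** (2017), 2383–2395.

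[10] R. Cominetti, J. Peypouquet and S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations, **245** (2008), 3753–3763.

[11] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), 403–419.

[12] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim., **2** (1992), 649–664.

[13] U. Jang, S. Das Gupta and E.K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704.

[14] S. Kamimura and W. Takahashi, *Approximating solutions of maximal monotone operators in Hilbert spaces*, J. Approx. Theory, **106** (2000), 226–240.

[15] S.C. László, *On the convergence of an inertial proximal algorithm with a Tikhonov regularization term*, arXiv preprint (2023).

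[16] N. Lehdili and A. Moudafi, *Combining the proximal algorithm and Tikhonov regularization*, Optimization, **37** (1996), 239–252.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[18] J. Park and E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning (2022).

[19] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.

[20] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer (1998).

[21] N.T.T. Thuy, P.T.T. Hoai and N.T.T. Hoa, *Explicit iterative methods for maximal monotone operators in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **25** (2020).

[22] C.A. Tian and Y. Song, *Strong convergence of a regularization method for Rockafellar's proximal point algorithm*, J. Glob. Optim., **55** (2013), 831–837.

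[23] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc., **66** (2002), 240–256.

[24] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland (2001), 473–504.
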